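# Optimal bias correction of sample covariances for spatial lattice processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample covariances of a stationary lattice process are biased when the mean is estimated. Fioravanti and Jentsch (2026) correct this bias by inverting a weight matrix restricted to $M$ of the $L$ observable lags. For $N$ observations and $M<N$, they bound the remaining bias by $1/(N-M)$ times the absolute sum of the omitted covariances. They conjecture that the matrix stays invertible for larger windows.

We diagonalize the full weight matrix in closed form in every dimension $d$. This proves the conjecture and leads to a bias bound of order $1/(L-M)$ for every cutoff. A modified correction attains the factor $1/(L-M)$ exactly, and no estimator attains a smaller one. For fixed cutoffs, it divides the leading bias term of the original correction by $2^d$. Finally, the original correction preserves the limit law of the sample covariances for all linear processes if and only if $(L-M)/\sqrt N\to\infty$.

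## 1. Introduction

Prediction and inference for spatial data depend on an estimate of the covariance function. On a regular grid, the sample covariance provides one without a parametric model. It has two sources of bias. The edge effect disappears when each lag is normalized by its own number of pairs (Guyon, 1982). Centering at the sample mean causes a second bias, which involves the covariances at all observable lags and is large under strong dependence.

The expected sample covariances are a known linear transform of the true ones, but this transform is singular. For time series, Vogelsang and Yang (2016) invert a submatrix that belongs to the small lags. Li (2024) treats multivariate series, and Damaschke et al. (2023) allow for missing values. In astronomy, Huffenberger et al. (2013) use a numerical pseudo-inverse to recover a correlation function up to an additive constant.

Fioravanti and Jentsch (2026) develop the submatrix correction on $\mathbb Z^2$. Suppose that the grid has $N$ sites and that $M$ of its $L\approx4N$ lags are selected. Their Theorem 3.1 assumes that the submatrix is invertible. If $M<N$, it bounds the bias by $\|C_m^c\|_1/(N-M)$, where $C_m^c$ contains the omitted covariances. This bound diverges when about a quarter of the lags are selected. Invertibility for larger windows is conjectured in their Remark 3.2, and their limit theorem requires a fixed window. We know of no bias bound for $M\ge N$, and of no lower bound, in this literature.

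This paper treats all cutoffs and all dimensions $d$, with three main results.

1. The conjecture holds, and the bias of their estimator is at most a constant, depending only on $d$, times $\|C_m^c\|_1/(L-M)$.
2. A modified correction satisfies this bound with constant one. That is the exact minimax bias among all estimators.
3. Their estimator keeps the limit law of the sample covariances precisely when $(L-M)/\sqrt N\to\infty$. Throughout this range, a version of the modified correction has both that limit law and asymptotically minimax bias.

Section 2 fixes the notation and computes the spectrum of the weight matrix. Section 3 contains the three results, and Section 4 concludes. The proofs are in the Appendix.

## 2. The exact spectrum of the weight matrix

### 2.1. Setup and notation

Let $\{X_t,\ t\in\mathbb Z^d\}$ be a real-valued process with $d\ge1$.

**Assumption 2.1** (Second-order stationarity). *The process has a constant unknown mean $\mu$ and covariances $\operatorname{Cov}(X_{t+h},X_t)=C(h)$ for all $t,h\in\mathbb Z^d$.*

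We observe $X=(X_t)_{t\in G}$ on $G=\prod_{i=1}^d\{1,\dots,n_i\}$, where all $n_i\ge2$. The set of observable lags is $H=G-G$. For $h\in H$, put $G_h=G\cap(G+h)$, and write
$$N=|G|,\qquad L=|H|=\prod_i(2n_i-1),\qquad N_h=|G_h|=\prod_i(n_i-|h_i|).$$
The weights $\pi_h=N_h/N^2$ sum to one. For $c,c'\in\mathbb R^H$ and $f,f'\in\mathbb R^G$, define
$$\langle c,c'\rangle=\sum_{h\in H}\pi_hc(h)c'(h),\qquad \bar c=\langle c,1\rangle,\qquad\langle f,f'\rangle=\frac1N\sum_{s\in G}f(s)f'(s).$$
The norm $\|\cdot\|$, adjoints and inequalities between matrices refer to these inner products. By $\|\cdot\|_q$ we denote the unweighted $\ell^q$ norm and the induced matrix norm. A vector $c$ is *even* if $c(-h)=c(h)$ for all $h$.

### 2.2. Sample covariances and their weight matrix

The standard covariance estimator is
$$\widehat C(h)=\frac1{N_h}\sum_{s\in G_h}(X_s-\overline X)(X_{s-h}-\overline X),\qquad h\in H,$$
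where $\overline X$ is the sample mean. Regard $C$ and $\widehat C$ as vectors in $\mathbb R^H$. Then $\mathbb E\widehat C=\mathbf WC$, with the weight matrix
$$[\mathbf W]_{h,r}=\mathbb 1\{h=r\}-\frac{|G_h\cap G_r|+|G_h\cap G_{-r}|}{NN_h}+\frac{N_r}{N^2}.\tag{2.1}$$
Here $|G_h\cap G_r|=\prod_i(n_i-\max(|h_i|,|r_i|,|r_i-h_i|))^+$. For $d=2$, this is the matrix $\mathbf W^*_{\underline n}$ in Theorem 2.2 of Fioravanti and Jentsch (2026), who show that its rank is at most $L-1$. Appendix A verifies the expectation formula for all $d$.

### 2.3. Diagonalization

For $k\in\prod_i\{0,\dots,n_i-1\}$, let $\phi_k(s)=\prod_i\phi^{(i)}_{k_i}(s_i)$. Here $\phi^{(i)}_j$ is the orthonormal polynomial of degree $j$ for the uniform distribution on $\{1,\dots,n_i\}$, that is, the discrete Chebyshev polynomial, and $\phi_0^{(i)}=1$. Put
$$\lambda_k=\prod_{i:\,k_i\ge1}\frac1{k_i(k_i+1)},\qquad \psi_k(h)=\frac{1}{\sqrt{\lambda_k}\,N_h}\sum_{s\in G_h}\phi_k(s).$$
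Let $\mathcal K$ be the set of all $k\neq0$ for which $k_1+\dots+k_d$ is even.

**Theorem 2.1** (Exact spectrum of $\mathbf W$). *The vectors $\psi_k$ are orthonormal, $\psi_0=1$, and $\psi_k$ is even for $k\in\mathcal K$. Moreover,*
$$\mathbf W=\mathbf I-\mathbf D-\mathbf Q,\qquad \mathbf Dc=\bar c\,1,\qquad \mathbf Qc=\sum_{k\in\mathcal K}2\lambda_k\langle c,\psi_k\rangle\psi_k,\tag{2.2}$$
*and $0\le\mathbf Q\le\frac12\mathbf I$. In particular, $\mathbf W$ is self-adjoint and has rank exactly $L-1$. Its kernel consists of the constants, and its nonzero eigenvalues lie in $[1/2,1]$.*

**Remark 2.1** (On the eigenvalues).

(i) The values $\lambda_k$ do not depend on the grid size. Apart from its kernel, $\mathbf W$ is therefore well conditioned on every grid.

(ii) The sequence $1/(j(j+1))$ and its polynomial eigenfunctions are familiar from the Anderson–Darling statistic and its discrete version (Anderson and Darling, 1952; Choulakian et al., 1994). Our proof reduces (2.1) to the classical difference equation for these polynomials.

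**Example 2.1** (The $4\times4$ grid). The $49\times49$ weight matrix has the simple eigenvalues $0$, $1/2$, $17/18$ and $71/72$. The eigenvalues $2/3$ and $11/12$ are double, and $1$ has multiplicity $41$.

## 3. Bias-corrected covariance estimation for arbitrary cutoffs

A *cutoff* is a vector $m$ of integers $0\le m_i\le n_i-1$ with $m_i\le n_i-2$ for at least one $i$. It selects the lags $H_m=\{h:|h_i|\le m_i\text{ for all }i\}$ and omits those in $H_m^c=H\setminus H_m$. We write
$$M=|H_m|,\qquad R=L-M,\qquad K=\sum_{r\in H_m^c}N_r,\qquad p=\frac K{N^2}.$$
Thus $R$ counts the omitted lags, and $K$ counts the ordered pairs of sites separated by such a lag. Lemma B.1 shows that
$$\sqrt K\le R\le2^d\sqrt{dK}.\tag{3.1}$$
Finally, let $C_m^c=(C(r))_{r\in H_m^c}$ and $\gamma_d=2+9\cdot2^{d/2}$.

### 3.1. Finite sample bias of the submatrix correction

Let $\mathbf W_m$ be the principal submatrix of $\mathbf W$ indexed by $H_m$. The estimator of Fioravanti and Jentsch (2026) and its bias are
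$$\widehat C^*=\mathbf W_m^{-1}\,\widehat C|_{H_m},\qquad b^*=\mathbb E\widehat C^*-C|_{H_m}.$$

**Theorem 3.1** (Finite sample bias of $\widehat C^*$ for every cutoff). *Suppose Assumption 2.1 holds. For every cutoff $m$, the matrix $\mathbf W_m$ is invertible and*
$$\|b^*\|_\infty\le\Big(\sqrt{\frac{10}K}+\frac{\gamma_d}N\Big)\|C_m^c\|_1\le2^d\big(\sqrt{10d}+\gamma_d\big)\frac{\|C_m^c\|_1}{L-M}.\tag{3.2}$$

**Remark 3.1** (On the bias bound).

(i) The bias is at most a fixed multiple of the *average* absolute omitted covariance. No summability of $C$ is needed. By Theorem 3.2 below, the order $1/(L-M)$ is optimal at every cutoff.

(ii) The last constant in (3.2) is below $98$ for $d=2$ and has not been optimized. If $M$ is well below $N$, the earlier factor $1/(N-M)$ is numerically smaller. The gain for this estimator occurs when $M$ is close to $N$ or exceeds it.

### 3.2. On the invertibility of the reduced weight matrix

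The proportion $p$ of omitted pairs determines the conditioning of $\mathbf W_m$.

**Lemma 3.1** (Invertibility and size of the inverse). *For every cutoff, the eigenvalues of $\mathbf W_m$ are real and at most one, and*
$$\frac p2\le\lambda_{\min}(\mathbf W_m)\le p,\qquad \frac1p\le\|\mathbf W_m^{-1}\|_\infty\le\frac{5+\gamma_d}p.$$

**Remark 3.2** (On the conjecture). The lemma contains the conjectured case in which $m_i\le n_i-2$ for all $i$. It also places the spectral radius of $\mathbf I-\mathbf W_m$ in $[1-p,1-p/2]$. This explains the numerical finding of Fioravanti and Jentsch (2026) that the radius grows with the grid but remains below one.

### 3.3. A correction with minimax bias

The estimator $\widehat C^*$ sets all $R$ omitted covariances to zero and discards their equations. By Theorem 2.1, a single constraint is enough. Define
$$\check C=(\mathbf I-\mathbf Q)^{-1}\widehat C=\widehat C+\sum_{k\in\mathcal K}\frac{2\lambda_k}{1-2\lambda_k}\langle\widehat C,\psi_k\rangle\psi_k .$$
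For a nonempty set $F=-F\subset H_m^c$, put
$$\widehat C^F(h)=\check C(h)-\frac1{|F|}\sum_{r\in F}\check C(r),\qquad h\in H.\tag{3.3}$$
Since $\langle\widehat C,1\rangle=0$, this is the unique solution $x$ of $\mathbf Wx=\widehat C$ with $\sum_{r\in F}x(r)=0$. We write $\widehat C^\circ$ for the choice $F=H_m^c$, and $b^\circ$ for its bias.

For $q\in[1,\infty]$ and $\varepsilon>0$, let $\mathcal G_q(\varepsilon)$ be the class of stationary Gaussian processes with arbitrary mean, absolutely summable covariances and $\|C_m^c\|_q\le\varepsilon$.

**Theorem 3.2** (Exact bias and minimax optimality of $\widehat C^\circ$). *Let $m$ be any cutoff.*

*(a) Under Assumption 2.1, $\mathbb E\widehat C^F(h)-C(h)=-|F|^{-1}\sum_{r\in F}C(r)$ for every $h\in H$. In particular,*
$$\|b^\circ\|_\infty\le\frac{\|C_m^c\|_1}{L-M}.\tag{3.4}$$

*(b) For every $h\in H_m$, $q\in[1,\infty]$ and $\varepsilon>0$,*
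$$\inf_\delta\ \sup_{\mathcal G_q(\varepsilon)}\big|\mathbb E\delta(X)-C(h)\big|=\frac{\varepsilon}{(L-M)^{1/q}}.$$
*The infimum runs over all measurable $\delta$ that are integrable throughout the class. It is attained by $\widehat C^\circ(h)$ for all $q$ and $\varepsilon$ at once.*

**Remark 3.3** (On the modified correction).

(i) Whenever $M<N$, the factor in (3.4) is smaller than $1/(N-M)$ by a ratio of at least $L/N$. This ratio tends to $2^d$ as all $n_i\to\infty$.

(ii) The improvement is also present in the bias itself. Fix $m$, let $C$ be absolutely summable, and let all $n_i\to\infty$. By (2.1), the entries of $N(\mathbf I-\mathbf W)$ are bounded by two in absolute value, and each fixed entry tends to one. Hence $\mathbf W_m\to\mathbf I$. For $h\in H_m$, dominated convergence gives
$$Nb^*(h)\to-\sum_{r\in\mathbb Z^d\setminus H_m}C(r),\qquad\text{whereas}\qquad Nb^\circ(h)\to-2^{-d}\sum_{r\in\mathbb Z^d\setminus H_m}C(r).$$

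(iii) The vector $\check C$ is a closed-form, weighted counterpart of the pseudo-inverse reconstruction of Huffenberger et al. (2013). Fixing the free constant at distant lags follows the geostatistical idea of reading the variance from the sill of a variogram (Cressie, 1993). What we add are the closed form, the optimality in (b) and the variance bounds below.

**Example 3.1** (Exponential covariance). Take a $20\times20$ grid and $C(h)=\exp(-(|h_1|+|h_2|)/8)$. The uncorrected estimator of $C(0)=1$ has bias $-0.258$. For $m_1=m_2$, the condition $M<N$ allows cutoffs up to $9$. At that cutoff, the earlier bound is $\|C_m^c\|_1/39=2.30$. The bias of $\widehat C^\circ$ is $-\|C_m^c\|_1/1160=-0.077$. At the cutoff $18$ it is $-0.036$.

### 3.4. Mean-squared error analysis

Large windows reduce the bias at a cost in variance. We quantify this cost for linear processes.

**Assumption 3.1** (Linear process). *We have $X_t=\mu+\sum_{j\in\mathbb Z^d}\theta_j\xi_{t-j}$ with $\|\theta\|_1<\infty$. The $\xi_t$ are i.i.d. with mean zero, variance $\sigma^2>0$ and fourth moment $\eta\sigma^4<\infty$.*

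Put $\kappa=\max(2,\eta-1)\sigma^4\|\theta\|_1^4$ and
$$K_F=\frac{|F|^2}{\sum_{r\in F}1/N_r},\qquad K^\circ=K_{H_m^c}.$$
The Cauchy–Schwarz inequality gives $K_F\le K$.

**Theorem 3.3** (Mean-squared cost of the corrections). *Let $m$ be any cutoff.*

*(a) Under Assumption 3.1, for every $h\in H_m$,*
$$N_h\,\mathbb E\big(\widehat C^*(h)-\widehat C(h)\big)^2\le2^{d+7}\kappa\frac NK,\qquad N_h\,\mathbb E\big(\widehat C^F(h)-\widehat C(h)\big)^2\le\kappa\Big(\frac{12N}{K_F}+\frac N{|F|^2}\Big).$$

*(b) Let $\operatorname{Var}_0$ denote the variance under standard Gaussian white noise. Suppose that $\delta$ is unbiased for $C(0)$ under every stationary Gaussian process whose covariances vanish outside $H_m$. Then*
$$\operatorname{Var}_0\delta\ge\frac2N+\frac2K,\qquad\text{while}\qquad\operatorname{Var}_0\widehat C^*(0)\le\frac2N+\frac4K.$$
*If the absolute bias of $\delta$ is at most $\|C_m^c\|_1/(L-M)$ under every stationary Gaussian process, then*
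$$\operatorname{Var}_0\delta\ge\frac2N+\frac2{K^\circ},\qquad\text{while}\qquad\operatorname{Var}_0\widehat C^\circ(0)\le\frac2N+\frac4{K^\circ}.$$

Under white noise, the variance in excess of $2/N$ is thus within a factor of two of the smallest possible one, for each correction in its class.

### 3.5. Asymptotic theory

Let all $n_i\to\infty$, and fix a finite set $A$ of lags. Under Assumption 3.1, the vector $\sqrt N(\widehat C(h)-C(h))_{h\in A}$ is known to have a centered normal limit with covariances
$$V(h,g)=(\eta-3)C(h)C(g)+\sum_{r\in\mathbb Z^d}\big[C(r)C(r+g-h)+C(r+g)C(r-h)\big]\tag{3.5}$$
for $d=1$ (Brockwell and Davis, 1991, Proposition 7.3.4) and for $d=2$ (Fioravanti and Jentsch, 2026, Proposition 3.1). The latter result also covers $\widehat C^*$ with a fixed cutoff. We now let $m$ depend on the grid, subject to $A\subset H_m$.

**Proposition 3.1** (Sharp range of cutoffs). *Let $d\ge1$.*

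*(a) Suppose that Assumption 3.1 holds and that*
$$(L-M)/\sqrt N\to\infty.\tag{3.6}$$
*Then $\sqrt N(\widehat C^*(h)-\widehat C(h))\to0$ in mean square for every $h\in A$. Hence the limit law of $\widehat C$, in particular (3.5), carries over to $\widehat C^*$.*

*(b) Conversely, if $\sqrt N(\widehat C^*(0)-1)$ converges in distribution to $\mathcal N(0,2)$ under standard Gaussian white noise, then (3.6) holds.*

*(c) Suppose that (3.6) holds, and let $F=\{r\in H_m^c:N_r\ge\sqrt N\}$. Then (a) also holds for $\widehat C^F$. Its absolute bias is at most $(1+o(1))\|C_m^c\|_1/(L-M)$, where the $o(1)$ term does not depend on $C$.*

**Remark 3.4** (On condition (3.6)).

(i) If all $n_i$ equal $n$ and all $m_i$ equal $m$, then $L-M$ is of order $n^{d-1}(n-1-m)$. For time series, (3.6) means $(n-m)/\sqrt n\to\infty$. In the plane it only requires $n-m\to\infty$. For $d\ge3$ it holds for every cutoff.

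(ii) Summing harmonic series gives $K^\circ\ge R^2/\prod_i(2+2\log n_i)$. By Theorem 3.3(a), conclusion (a) therefore holds for $\widehat C^\circ$ itself whenever $R^2/(N\prod_i\log n_i)\to\infty$. This includes all cutoffs with $M\le N$.

## 4. Conclusion

On a rectangular grid, estimating the mean removes exactly one degree of freedom from the expected sample covariances. The remaining eigenvalues of the weight matrix are explicit and at least $1/2$. As a result, the submatrix correction exists for every cutoff and has a bias of optimal order. Replacing its zero restrictions by one sum restriction gives the exact minimax bias. Condition (3.6) marks the point at which a larger window begins to change the limit law.

We have not determined the best constant in (3.2). Like $\widehat C^*$, the modified estimator need not be positive semidefinite. Irregular domains, estimated trends and data-driven cutoffs are not covered by our results.

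## Appendix A. Proof of Theorem 2.1

Define $\mathbf U:\mathbb R^H\to\mathbb R^G$ and its adjoint $\mathbf U^\dagger$ by
$$(\mathbf Uc)(s)=\frac1N\sum_{t\in G}c(s-t)=\frac1N\sum_{r\in H}c(r)\mathbb 1_{G_r}(s),\qquad(\mathbf U^\dagger f)(h)=\frac1{N_h}\sum_{s\in G_h}f(s).\tag{A.1}$$
Both maps have nonnegative entries and preserve constants and means. Put $\mathbf Z=\mathbf U\mathbf U^\dagger$.

**Lemma A.1** (Eigenvectors of $\mathbf Z$). *For all $k$, we have $\mathbf Z\phi_k=\lambda_k\phi_k$.*

*Proof.* The matrix $\mathbf Z$ is the Kronecker product of its one-dimensional versions, so let $d=1$. The case $k=0$ is clear. Let $f$ have mean zero, and put $S(s)=\sum_{j\le s}f(j)$. For $1\le s\le n-1$, we have $G_s=\{s+1,\dots,n\}$ and $G_{s-n}=\{1,\dots,s\}$. Therefore
$$\begin{aligned}(\mathbf Zf)(s+1)-(\mathbf Zf)(s)&=\frac{(\mathbf U^\dagger f)(s)-(\mathbf U^\dagger f)(s-n)}n\\&=-\frac1n\Big(\frac{S(s)}{n-s}+\frac{S(s)}s\Big)=-\frac{S(s)}{s(n-s)}.\end{aligned}\tag{A.2}$$
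Consider the symmetric difference operator
$$(\mathcal Lg)(s)=(s-1)(n-s+1)\big(g(s)-g(s-1)\big)-s(n-s)\big(g(s+1)-g(s)\big)$$
on $\mathbb R^G$, in which $g(0)$ and $g(n+1)$ have coefficient zero. From (A.2) and $S(0)=S(n)=0$, we get $\mathcal L\mathbf Zf=f$.

The operator $\mathcal L$ maps $s^k$ to $k(k+1)s^k$ plus terms of lower degree. By symmetry, $\mathcal L\phi_k=k(k+1)\phi_k$. In particular, $\mathcal L$ is invertible on the vectors of mean zero. For $k\ge1$, the vector $\mathbf Z\phi_k$ has mean zero, so it equals $\phi_k/(k(k+1))$. ∎

*Proof of Theorem 2.1.* We have $\psi_k=\lambda_k^{-1/2}\mathbf U^\dagger\phi_k$, and these vectors are orthonormal by Lemma A.1. Expanding $\mathbf Uc$ in the basis $(\phi_k)$ gives
$$\mathbf U^\dagger\mathbf Uc=\sum_k\lambda_k\langle c,\psi_k\rangle\psi_k.$$
The reflection $s\mapsto(n_i+1-s_i)_i$ maps $G_h$ onto $G_{-h}$ and multiplies $\phi_k$ by $(-1)^{k_1+\dots+k_d}$. With $(\mathbf Jc)(h)=c(-h)$, it follows that $\mathbf J\psi_k=(-1)^{k_1+\dots+k_d}\psi_k$. Hence $\mathbf U^\dagger\mathbf U(\mathbf I+\mathbf J)=2\mathbf D+\mathbf Q$.

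By (A.1), the entries of $\mathbf U^\dagger\mathbf U$ are $|G_h\cap G_r|/(NN_h)$. So (2.1) reads $\mathbf W=\mathbf I-\mathbf U^\dagger\mathbf U(\mathbf I+\mathbf J)+\mathbf D$, which proves (2.2).

An index $k\in\mathcal K$ has two nonzero components or a component that is at least two. Thus $\lambda_k\le1/4$, and the remaining claims follow. ∎

We record some consequences for an even vector $c$. The vector $f=\mathbf Uc-\bar c$ has mean zero, and
$$\mathbf Qc=2\mathbf U^\dagger f,\qquad\langle\mathbf Qc,c\rangle=2\|f\|^2,\qquad\|\mathbf Qc\|^2\le\tfrac12\langle\mathbf Qc,c\rangle=\|f\|^2.\tag{A.3}$$

Next, let $\mathbf T(c)=(c(s-t))_{s,t\in G}$ and $\mathbf P=\mathbf I-N^{-1}11^\top$. The $(s,t)$ entry of $\mathbf{PT}(c)\mathbf P$ is $c(s-t)-(\mathbf Uc)(s)-(\mathbf Uc)(t)+\bar c$. Since $\mathbf U^\dagger\mathbf Uc$ is even, the average of these entries over $s-t=h$ is $(\mathbf Wc)(h)$. Taking $c=C$ proves $\mathbb E\widehat C=\mathbf WC$. For the Frobenius norm, we obtain
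$$\|\mathbf{PT}(c)\mathbf P\|_{\mathrm F}^2=\operatorname{tr}\big(\mathbf T(c)\mathbf{PT}(c)\mathbf P\big)=N^2\langle c,\mathbf Wc\rangle.\tag{A.4}$$
This is the Gram matrix structure known from quadratic estimation of variance components (Rao, 1971).

## Appendix B. Proof of Theorem 3.1

We need a counting lemma and two bounds in the maximum norm. Vectors on $H_m$ are extended by zero to $H$. We write $\chi$ for the indicator of $H_m$ and put $\boldsymbol\Pi=\mathbf I-\mathbf W=\mathbf D+\mathbf Q$.

**Lemma B.1** (Omitted lags and omitted pairs). *Let $j_i=n_i-1-m_i$. Then*
$$\max_{r\in H_m^c}N_r\le\max_i\frac{Nj_i}{n_i}\le\sqrt K\le R\le2^d\sqrt{dK}.$$

*Proof.* If $|r_i|>m_i$, then $N_r\le Nj_i/n_i$. The product measure $\pi$ gives the set $\{|r_i|>m_i\}$ the mass $p_i=j_i(j_i+1)/n_i^2$. Hence $p=1-\prod_i(1-p_i)\ge\max_i(j_i/n_i)^2$. This proves the first two inequalities. They imply $K\le R\sqrt K$, which is the third.

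Put $\rho_i=2j_i/(2n_i-1)$. Since $j_i\le n_i-1$, we have $\rho_i^2\le j_i^2/(n_i(n_i-1))\le p_i$. Also, $R/L=1-\prod_i(1-\rho_i)=\sum_i\rho_i\prod_{l<i}(1-\rho_l)$. The Cauchy–Schwarz inequality and $(1-\rho_l)^2\le1-\rho_l^2$ give
$$(R/L)^2\le d\sum_i\rho_i^2\prod_{l<i}(1-\rho_l^2)=d\Big(1-\prod_i(1-\rho_i^2)\Big)\le dp.$$
The last claim follows from $L\le2^dN$. ∎

**Lemma B.2** (Smoothing by $\mathbf Z$). *For all $f\in\mathbb R^G$, we have $\|\mathbf Zf\|_\infty\le2^{d/2}\|f\|$.*

*Proof.* We have $(\mathbf Zf)(s)=\langle z_s,f\rangle$ with $z_s=\sum_{h\in s-G}\mathbb 1_{G_h}/N_h$. This vector is a tensor product, so it suffices to show $\|z_s\|^2\le2$ for $d=1$.

In that case $s-G$ consists of $n$ consecutive integers, including zero. The $j$th smallest of the corresponding numbers $N_h=n-|h|$ is therefore at least $j$. Using $|G_h\cap G_r|\le\min(N_h,N_r)$, we obtain
$$\|z_s\|^2\le\frac1n\sum_{h,r\in s-G}\frac1{\max(N_h,N_r)}\le\frac1n\sum_{j=1}^n\frac{2j-1}j\le2.\qquad∎$$

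**Lemma B.3** (Maximum norm estimate). *Let $u$ and $c$ be even vectors with $u=\chi\,\boldsymbol\Pi u+c$. Suppose that*
$$|\bar c|\le\sqrt p\,\varepsilon,\qquad\|\mathbf Uc-\bar c\|\le\varepsilon/2,\qquad\|\mathbf Uc\|_\infty\le\varepsilon.$$
*Then $\|\boldsymbol\Pi u\|_\infty\le(\sqrt{10/p}+\gamma_d)\,\varepsilon$.*

*Proof.* Put $y=\boldsymbol\Pi u$, $f=\mathbf Uu-\bar u$, $\alpha=\|f\|$ and $\beta=\|(1-\chi)y\|$. By (A.3),
$$y=\bar u+\mathbf Qu=\bar u+2\mathbf U^\dagger f.$$

*Quadratic estimate.* Since $\boldsymbol\Pi\mathbf W=\mathbf Q-\mathbf Q^2$, (A.3) gives
$$\langle y,\mathbf Wu\rangle=\langle\mathbf Qu,u\rangle-\|\mathbf Qu\|^2\ge\alpha^2.$$
On the other hand, $\mathbf Wu=u-y=c-(1-\chi)y$. As $f$ has mean zero, it follows that
$$\alpha^2+\beta^2\le\langle y,c\rangle=\bar u\,\bar c+2\langle f,\mathbf Uc-\bar c\rangle\le\varepsilon\big(\sqrt p\,|\bar u|+\alpha\big).$$
Moreover, $\sqrt p\,|\bar u|=\|(1-\chi)(y-\mathbf Qu)\|\le\beta+\alpha$. Hence
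$$\alpha^2+\beta^2\le\varepsilon(2\alpha+\beta)\le\sqrt5\,\varepsilon\,(\alpha^2+\beta^2)^{1/2}.$$
We conclude that $\alpha\le\sqrt5\,\varepsilon$ and $|\bar u|\le\sqrt{10/p}\,\varepsilon$.

*Pointwise estimate.* Write $y=\mathbf U^\dagger g$ with $g=2\mathbf Uu-\bar u$. Substituting $u=\chi(\bar u+2\mathbf U^\dagger f)+c$ yields
$$g=\bar u\,(2\mathbf U\chi-1)+4\mathbf U(\chi\,\mathbf U^\dagger f)+2\mathbf Uc.$$
Entrywise, $0\le\mathbf U\chi\le1$ and $|\mathbf U(\chi\,\mathbf U^\dagger f)|\le\mathbf Z|f|$. By Lemma B.2,
$$\|y\|_\infty\le\|g\|_\infty\le|\bar u|+4\cdot2^{d/2}\alpha+2\varepsilon.$$
The claim follows because $4\sqrt5<9$. ∎

*Proof of Lemma 3.1.* The matrix $\mathbf W_m$ is the compression of $\mathbf W$ to the vectors supported on $H_m$. It is therefore self-adjoint and at most $\mathbf I$. For such a vector $c$, the Cauchy–Schwarz inequality gives $\bar c^2\le(1-p)\|c\|^2$. By Theorem 2.1,
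$$\langle c,\mathbf Wc\rangle\ge\tfrac12\big(\|c\|^2-\bar c^2\big)\ge\tfrac p2\|c\|^2.$$
Also, $\langle\chi,\mathbf W\chi\rangle\le\|\chi\|^2-\bar\chi^2=p\|\chi\|^2$. This proves the eigenvalue bounds. The lower bound on $\|\mathbf W_m^{-1}\|_\infty$ follows because an induced norm dominates the spectral radius.

For the upper bound, let $z$ be supported on $H_m$ with $\|z\|_\infty\le1$, and let $c$ be its even part. The matrix $\mathbf W_m$ commutes with $\mathbf J$ and fixes odd vectors. Thus $u=\mathbf W_m^{-1}c$ is even, $u=\chi\,\boldsymbol\Pi u+c$, and $\mathbf W_m^{-1}z=z+\chi\,\boldsymbol\Pi u$.

We have $|\bar c|\le1$ and $\|\mathbf Uc\|_\infty\le1$. By (A.3), $\|\mathbf Uc-\bar c\|^2=\frac12\langle\mathbf Qc,c\rangle\le\frac14$. Lemma B.3 applies with $\varepsilon=p^{-1/2}$ and gives
$$\|\mathbf W_m^{-1}z\|_\infty\le1+\sqrt{10}/p+\gamma_d/\sqrt p\le(5+\gamma_d)/p.\qquad∎$$

*Proof of Theorem 3.1.* Invertibility is part of Lemma 3.1. Put $c=(1-\chi)C$ and $u=c-b^*$. From $\mathbb E\widehat C=\mathbf WC$ we get $\mathbf W_mb^*=\chi\,\mathbf Wc$. Hence $u$ is even and $\chi\,\mathbf Wu=0$. Equivalently,
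$$u=\chi\,\boldsymbol\Pi u+c,\qquad b^*=-\chi\,\boldsymbol\Pi u.$$

We check the conditions of Lemma B.3 with $\varepsilon=\|c\|_1/N$. Lemma B.1 gives $|\bar c|\le\sqrt K\|c\|_1/N^2=\sqrt p\,\varepsilon$. The other two conditions follow from (A.1), since each indicator $\mathbb 1_{G_r}$ is bounded by one and has standard deviation at most $1/2$.

This proves the first inequality in (3.2). The second follows from (3.1) and $R\le2^dN$. ∎

## Appendix C. Proof of Theorem 3.2

(a) Since $\mathbf Q1=0$, we have
$$\mathbb E\check C=(\mathbf I-\mathbf Q)^{-1}(\mathbf I-\mathbf Q-\mathbf D)C=C-\bar C.$$
The constant $\bar C$ cancels in (3.3), which gives the bias formula and (3.4).

(b) By (a) and Hölder's inequality, the absolute bias of $\widehat C^\circ(h)$ is at most $a:=\varepsilon R^{-1/q}$ on $\mathcal G_q(\varepsilon)$.

For the lower bound, choose $\tau>aL$ and define $C_\pm=\tau\mathbb 1_{\{0\}}\pm a\mathbb 1_H$ on $\mathbb Z^d$. These functions are even and finitely supported, and their Fourier series are at least $\tau-aL>0$. They are therefore covariance functions. The associated Gaussian processes belong to $\mathcal G_q(\varepsilon)$ for every mean.

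On $G$, their covariance matrices are $\boldsymbol\Sigma_\pm=\tau\mathbf I\pm a11^\top$. Consequently, $\mathcal N(0,\boldsymbol\Sigma_+)$ is the mixture of the laws $\mathcal N(\mu1,\boldsymbol\Sigma_-)$ with mixing distribution $\nu=\mathcal N(0,2a)$.

Let $b_+$ and $b_-(\mu)$ be the biases of $\delta$ under these laws. Fubini's theorem and $C_+(h)-C_-(h)=2a$ give
$$b_+=\int b_-(\mu)\,\nu(d\mu)-2a.$$
Hence $|b_+|\ge a$ or $\sup_\mu|b_-(\mu)|\ge a$. ∎

## Appendix D. Proof of Theorem 3.3

**Lemma D.1** (Variance of linear combinations). *Under Assumption 3.1, every even $a\in\mathbb R^H$ satisfies*
$$\operatorname{Var}\langle a,\widehat C\rangle\le\kappa N^{-2}\langle a,\mathbf Wa\rangle.$$
*For standard Gaussian white noise, equality holds with $\kappa=2$.*

*Proof.* We have $\langle a,\widehat C\rangle=N^{-2}X^\top\mathbf{PT}(a)\mathbf PX$. First suppose that $\theta$ has finite support. Then $X-\mu1=\boldsymbol\Theta\xi$ for a finite matrix $\boldsymbol\Theta$ with spectral norm at most $\|\theta\|_1$. Put $\mathbf B=\boldsymbol\Theta^\top\mathbf{PT}(a)\mathbf P\boldsymbol\Theta$. Then
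$$\operatorname{Var}(\xi^\top\mathbf B\xi)=\sigma^4\Big(2\sum_{j\ne l}B_{jl}^2+(\eta-1)\sum_jB_{jj}^2\Big)\le\kappa\,\|\mathbf{PT}(a)\mathbf P\|_{\mathrm F}^2,$$
with equality for standard Gaussian white noise. Now apply (A.4). For general $\theta$, truncate the series and use its convergence in fourth mean. ∎

*Proof of Theorem 3.3.* (a) Put $e_h=(\mathbb 1_{\{h\}}+\mathbb 1_{\{-h\}})/(2\pi_h)$, so that $\langle e_h,c\rangle=c(h)$ for even $c$. We have $\bar e_h=1$ and $\mathbf Ue_h=N(\mathbb 1_{G_h}+\mathbb 1_{G_{-h}})/(2N_h)$. By (A.3),
$$\|\boldsymbol\Pi e_h\|^2=1+\|\mathbf Qe_h\|^2\le1+\|\mathbf Ue_h-1\|^2=\|\mathbf Ue_h\|^2\le N/N_h.\tag{D.1}$$
By (2.1), the absolute bias of $\widehat C(h)$ is at most $2\|C\|_1/N$. Also, $\|C\|_1^2\le\sigma^4\|\theta\|_1^4\le\kappa/2$.

*The submatrix correction.* We have $\widehat C^*(h)-\widehat C(h)=\langle a,\widehat C\rangle$ with $a=\mathbf W_m^{-1}(\chi\,\boldsymbol\Pi e_h)$. Lemma 3.1 and (D.1) give
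$$\langle a,\mathbf Wa\rangle=\langle\chi\,\boldsymbol\Pi e_h,\mathbf W_m^{-1}\chi\,\boldsymbol\Pi e_h\rangle\le\frac{2N}{pN_h}.$$
By Lemma D.1, $N_h$ times the variance of the difference is at most $2\kappa N/K$. By Theorem 3.1 and $\sqrt K\le N$, its absolute mean is at most $(6+\gamma_d)\|C\|_1/\sqrt K$. The first bound follows from $N_h\le N$ and
$$2+(6+\gamma_d)^2/2\le66+81\cdot2^d\le2^{d+7}.$$

*The modified correction.* Put $\omega(r)=\mathbb 1_F(r)/(|F|\pi_r)$, so that $\|\omega\|^2=N^2/K_F$. Then $\widehat C^F(h)-\widehat C(h)=\langle a,\widehat C\rangle$ with $a=(\mathbf I-\mathbf Q)^{-1}(\mathbf Qe_h-\omega)$. Since $\mathbf W\le\mathbf I-\mathbf Q$ and $(\mathbf I-\mathbf Q)^{-1}\le2\mathbf I$,
$$\langle a,\mathbf Wa\rangle\le2\|\mathbf Qe_h-\omega\|^2\le4N/N_h+4N^2/K_F.$$
As $K_F\le N^2$, it follows that $N_h$ times the variance is at most $8\kappa N/K_F$. The absolute mean is at most $(1/|F|+2/N)\|C\|_1$. So $N_h$ times its square is at most $\kappa N(|F|^{-2}+4/K_F)$. Adding the two terms gives the second bound.

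(b) *Upper bounds.* We have $\mathbf Ue_0=1$, and hence $\mathbf Qe_0=0$ and $\mathbf W_me_0=e_0-\chi$. Also, $\|e_0\|^2=N$.

The estimator $\widehat C^*(0)$ equals $\langle a,\widehat C\rangle$ with $a=\mathbf W_m^{-1}e_0=e_0+\mathbf W_m^{-1}\chi$. Thus
$$\langle a,\mathbf Wa\rangle=N+1+\langle\chi,\mathbf W_m^{-1}\chi\rangle\le N+1+2(1-p)/p\le N+2/p.$$
For $\widehat C^\circ(0)$, take $F=H_m^c$ and $a=(\mathbf I-\mathbf Q)^{-1}(e_0-\omega)$. Since $\langle e_0,\omega\rangle=0$,
$$\langle a,\mathbf Wa\rangle\le N+\langle\omega,(\mathbf I-\mathbf Q)^{-1}\omega\rangle\le N+2N^2/K^\circ.$$
Lemma D.1 gives both upper bounds.

*Lower bounds.* We use the Cramér–Rao argument and may assume $\operatorname{Var}_0\delta<\infty$. Let $c\in\mathbb R^H$ be even, and extend it by zero to $\mathbb Z^d$. For small $|t|$, the function $\mathbb 1_{\{0\}}+tc$ is a covariance function. The corresponding centered Gaussian data have law $P_t=\mathcal N(0,\mathbf I+t\mathbf T(c))$.

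The likelihood ratio $dP_t/dP_0$ is differentiable at zero in $L^2(P_0)$. Its derivative is $S_c=\frac12(X^\top\mathbf T(c)X-Nc(0))$, which has variance $\frac12\sum_rN_rc(r)^2$. Therefore
$$\ell(c):=\frac d{dt}\mathbb E_t\delta\,\Big|_{t=0}=\operatorname{Cov}_0(\delta,S_c)$$
is linear in $c$.

If $c$ is supported on $H_m$, unbiasedness gives $\ell(c)=c(0)$. If $c=\mathbb 1_H$ and $t>0$, then $P_t$ is a mixture of the laws $\mathcal N(\mu1,\mathbf I)$. Under each of them $\delta$ has mean one, so $\ell(\mathbb 1_H)=0$. It follows that
$$\ell(c)=c(0)-\sum_{r\in H_m^c}w_rc(r)\qquad\text{with }w_r=w_{-r}\text{ and }\sum_rw_r=1.$$

Choose $c(0)=1/N$, $c(r)=-w_r/N_r$ on $H_m^c$, and $c=0$ elsewhere. Then $\ell(c)=\sum_rN_rc(r)^2$. Two applications of the Cauchy–Schwarz inequality give
$$\operatorname{Var}_0\delta\ge\frac2N+2\sum_{r\in H_m^c}\frac{w_r^2}{N_r}\ge\frac2N+\frac2K.$$

Under the additional bias bound, the choice $c=\mathbb 1_{\{r,-r\}}$ shows that $|w_r|\le1/R$. The $R$ weights sum to one, so they all equal $1/R$. The middle expression is then $2/N+2/K^\circ$. ∎

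## Appendix E. Proof of Proposition 3.1

By (3.1), condition (3.6) is equivalent to $N/K\to0$.

(a) For fixed $h$ we have $N_h/N\to1$. The claim follows from Theorem 3.3(a) and Slutsky's lemma.

(b) The variable $Y=\sqrt N(\widehat C^*(0)-1)$ is a centered Gaussian quadratic form. It can be written as $\sum_ja_j(\zeta_j^2-1)$ with independent standard normal $\zeta_j$. With $v=\mathbb EY^2=2\sum_ja_j^2$, we get
$$\mathbb EY^4=3v^2+48\sum_ja_j^4\le15v^2.$$
The Paley–Zygmund inequality gives $P(Y^2\ge v/2)\ge1/60$. Convergence in distribution therefore forces $v$, and with it $\mathbb EY^4$, to be bounded. Thus $Y^2$ is uniformly integrable and $v\to2$. Theorem 3.3(b), applied to $\delta=\widehat C^*(0)$, gives $v\ge2+2N/K$. Hence $N/K\to0$.

(c) Cover $H_m^c$ by the $d$ sets $\{|r_i|>m_i\}$. Using $\sum_{l=1}^jl^{-1/2}\le2\sqrt j$ in each coordinate and then Lemma B.1, we obtain
$$\sum_{r\in H_m^c}N_r^{-1/2}\le4^d\sum_{i=1}^d\Big(\frac{Nj_i}{n_i}\Big)^{1/2}\le d\,4^d\sqrt R.$$
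Each $r\in H_m^c\setminus F$ contributes more than $N^{-1/4}$ to this sum. Therefore
$$1-\frac{|F|}R\le d\,4^d\Big(\frac{\sqrt N}R\Big)^{1/2}\to0.$$
In particular, $F$ is eventually nonempty, and Theorem 3.2(a) gives the bias bound.

Finally, $K_F\ge|F|\sqrt N$ by the definition of $F$. Both $N/K_F$ and $N/|F|^2$ thus tend to zero, and Theorem 3.3(a) completes the proof. ∎
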